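# A Square-Root Limit on Contract-Based Decomposition of Regular Input-Coupled Networks under Arbitrary Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract—** This letter asks how much disturbance a coalition must tolerate if a decomposition into assume-guarantee contracts is to be correct for every partition, whatever the controllers. With a separate assumption on each neighbor, the acyclicity condition of Kanno, Hoshino, and Hatanaka leaves some coalition facing the worst case. We keep their guarantees, with one contract per coalition, but allow arbitrary joint assumptions. The agents have bounded scalar inputs and a scalar coupling signal. We measure a decomposition by its *exposure*, the largest time-averaged disturbance it admits relative to the worst case. We first bound the optimal exposure from both sides and construct circular contracts that are correct for every partition. We then treat networks in which each agent has $\Delta$ incoming and $\Delta$ outgoing couplings of equal magnitude. Suppose that $1\ll k\ll\Delta$ and that the local formulas confine the inputs to $o(\sqrt{k/\Delta})$. Then some partition into coalitions of at most $k$ agents forces exposure at least $(c_*-o(1))\sqrt{k/\Delta}$, where $c_*\approx0.90$, even for contracts designed for that partition. The constant is optimal: for random coupling signs on the complete graph, it is attained by contracts that are correct for every partition.

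## I. INTRODUCTION

Signal temporal logic (STL) [1] expresses timed requirements on physical systems, but synthesizing one controller for a large network under such requirements is expensive. A common way to contain the cost is to group the agents into coalitions and give each coalition an assume-guarantee contract [2]. A coalition must withstand every disturbance that its assumption admits, so the assumptions decide how conservative the design is.

Kanno, Hoshino, and Hatanaka [3] proposed contracts that are correct for every partition and need no further property of the controllers. In their decomposition, a coalition makes a separate assumption on each neighbor. They proved that the nontrivial assumptions must form an acyclic graph, and they characterized those that stay acyclic under all partitions. It follows that in every partition some coalition assumes nothing. This raises the question of how much of the conservatism comes from the form of the assumptions, and how much is inherent in the notion of correctness.

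Other approaches admit circular assumptions by asking more of the subsystems. Induction over time [4], [5] requires a guarantee to outlast its assumption, and the small-gain theorem of Kim et al. [6] uses a parametric family of contracts for each subsystem. Neither gives a lower bound in the setting of [3]. The closest tool for such a bound is Ball's plank theorem [7], which Zhang [8] recently used to settle a conjecture of Rump [9]. It provides one input that drives any $K$ linear outputs to at least $1/K$ of their largest magnitudes. With one output per coalition, however, this bound vanishes as the number of coalitions grows.

In this letter, we allow arbitrary assumptions and study the time-averaged disturbance they must admit, for scalar inputs and scalar coupling signals. First, we bound its optimal value from both sides in terms of the coupling matrix. The lower bound holds even if the contracts are redesigned for each partition, while the upper bound uses one family of contracts for all partitions. Next, we give explicit contracts that serve all coalition sizes at once. Then, for regular networks of degree $\Delta$ whose formulas require sufficiently small inputs, we show that coalitions of at most $k$ agents, $2\le k\ll\Delta$, force a disturbance of order at least $\sqrt{k/\Delta}$. We find the optimal constant as $k\to\infty$. Finally, examples translate the bounds into STL requirements and show that the partition into singletons can escape them.

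## II. PRELIMINARIES

### A. Agents, Coalitions, and Partitions

We use the setting of [3], with agents $\mathcal I:=\{1,\dots,N\}$. A behavior $w_i$ of agent $i$ consists of inputs $u_i[0],\dots,u_i[T-1]$ and states $x_i[0],\dots,x_i[T]$. It lies in a set $\mathbb M_i$ of realizable behaviors, and $\mathbb M:=\prod_i\mathbb M_i$. Agent $i$ has an STL formula $\varphi_i$ over its own behavior, satisfied on a set $S_i\subseteq\mathbb M_i$.

The coupling graph has an edge $(j,i)$ when $j$ acts on $i$. We then call $j$ a neighbor of $i$ and write $j\in\mathcal N_i$. A *coalition* is a weakly connected set of agents. A *partition* divides $\mathcal I$ into coalitions, and it is a *$k$-partition* if none has more than $k$ members.

### B. Assume-Guarantee Contracts

The contract of a coalition $C$ is a pair $(\mathcal A_C,\hat{\mathcal G}_C)$ with
$$
\mathcal G_C:=\{w\in\mathbb M\mid w_i\in S_i\ \forall i\in C\},\qquad
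\hat{\mathcal G}_C:=\mathcal G_C\cup(\mathbb M\setminus\mathcal A_C).
$$
The assumption $\mathcal A_C\subseteq\mathbb M$ may be any condition on the agents outside $C$. In [3], it is a conjunction of conditions on individual neighbors.

**Definition 1** (Correct decomposition [3]). The contracts of a partition $P$ are *correct* if their composition refines $(\mathbb M,\prod_iS_i)$, that is, if
$$
\bigcap_{C\in P}\hat{\mathcal G}_C\subseteq\bigcap_{C\in P}\mathcal A_C
\quad\text{and}\quad
\bigcap_{C\in P}\hat{\mathcal G}_C\subseteq\prod_{i\in\mathcal I}S_i. \tag{1}
$$

### C. Inequalities

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{sat}$ for entrywise saturation to $[-1,1]$. Besides elementary moment inequalities, we use three known facts.

**(F1)** *Grothendieck's factorization* [10]. If $|\xi^\top Mu|\le\Lambda$ for all $\xi,u\in[-1,1]^N$, then there are probability vectors $p,q$ such that, for all real $\xi,u$,
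$$|\xi^\top Mu|\le2\Lambda\Big(\sum_ip_i\xi_i^2\Big)^{1/2}\Big(\sum_jq_ju_j^2\Big)^{1/2}.$$

**(F2)** *Efron–Stein inequality* [11]. Let $\Psi$ and $\Psi_l$ be square-integrable functions of independent variables, where $\Psi_l$ does not depend on the $l$th one. Then $\operatorname{Var}\Psi\le\sum_l\mathbb E(\Psi-\Psi_l)^2$.

**(F3)** *Convex concentration* [11]. A convex $L$-Lipschitz function $\Psi$ of independent random signs satisfies $\Pr(\Psi>\mathbb E\Psi+s)\le\exp(-s^2/(8L^2))$ for $s>0$.

## III. PROBLEM FORMULATION

We consider the input-coupled model of [3] with scalar inputs and scalar coupling signals:
$$
x_i[t+1]=A_ix_i[t]+F_iu_i[t]+H_i\sum_jB_{ij}u_j[t],\qquad u_i[t]\in[-1,1]. \tag{2}
$$
The matrix $B\in\mathbb R^{N\times N}$ has zero diagonal, and $B_{ij}\ne0$ exactly when $j\in\mathcal N_i$. Every agent has a neighbor, and $H_i$ is scaled so that $\sum_j|B_{ij}|=1$. Until Section VI, the only property of $\mathbb M_i$ that we use is that every admissible input trajectory occurs in it.

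Let $b_i^\top$ be row $i$ of $B$, let $\beta:=\max_{i,j}|B_{ij}|$, and let $\Delta$ be the largest number of nonzero entries in a column. The network is *regular* if every row and column has exactly $\Delta$ nonzero entries, each equal to $\pm1/\Delta$.

**Assumption 1.** Each $S_i$ is nonempty, and for some $\sigma\in[0,1)$ all behaviors in all the $S_i$ satisfy $|u_i[t]|\le\sigma$ at every time.

This assumption is in force throughout. A member $i$ of a coalition $C$ receives the disturbance $d_i[t]:=\sum_{j\notin C}B_{ij}u_j[t]$. A bar denotes the average over $t=0,\dots,T-1$.

**Definition 2** (Exposure). The *exposure* of the contract of $C$ is
$$\sup\{|\bar d_i|\mid i\in C,\ w\in\mathcal A_C\},$$
with $\sup\emptyset:=0$. The exposure of a decomposition is the largest exposure of its contracts. Let $e(P)$ be its infimum over the correct decompositions for $P$, and let $e_k$ be the maximum of $e(P)$ over all $k$-partitions.

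For the contracts of [3], correctness requires an acyclic assumption graph [3, Theorem 1]. A source of this graph has $\mathcal A_C=\mathbb M$. On every $k$-partition, these contracts therefore have exposure at least
$$1-(k-1)\beta. \tag{3}$$

**Problem 1.** Construct contracts that are correct for every partition and whose exposure on $k$-partitions is not much larger than $e_k$.

**Problem 2.** Determine how far below (3) the value $e_k$ can lie.

Section IV addresses the first problem and Section V the second.

## IV. DECOMPOSITION WITH JOINT ASSUMPTIONS

Call $w\in\mathbb M$ a *witness* for $P$ if the set $\mathcal Z:=\{C\in P\mid w\notin\mathcal A_C\}$ is nonempty and $w_j\in S_j$ for every agent outside $Z:=\bigcup_{C\in\mathcal Z}C$. The following criterion appears in the proof of [3, Theorem 1], and it holds for arbitrary assumptions.

**Lemma 1.** *The contracts of $P$ are correct if and only if there is no witness.*

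*Proof.* The witnesses are exactly the behaviors that violate the first inclusion in (1). That inclusion implies the second, because $\hat{\mathcal G}_C\cap\mathcal A_C\subseteq\mathcal G_C$. ∎

Lemma 1 explains why we average over time. If $T\ge|P|$, give each coalition a time of its own, at which all inputs are aligned with the row of one of its members. Some assumption must hold at this behavior, so no correct decomposition brings the *peak* disturbance below (3).

For $u\in[-1,1]^N$, let $|u|_0$ be the number of nonzero entries, and let $n_\tau(u)$ be the number of agents with $|(Bu)_i|>\tau$. Define
$$
a_k:=\sup\{\tau\ge0\mid k\,n_\tau(u)\ge|u|_0\text{ for some nonzero }u\in[-1,1]^N\}.
$$
Thus $a_k$ is the highest level that can be produced at one agent per $k$ active inputs. It involves neither contracts nor partitions, yet it bounds $e_k$ from both sides.

**Theorem 1.** *Let $k\ge2$ and $\varepsilon_k:=\sigma+(k-1)\beta$. Then*
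$$a_{k-1}-\varepsilon_k\le e_k\le a_k+\varepsilon_k. \tag{4}$$
*The upper bound is met by the following assumptions, which are correct for every partition:*
$$
\mathcal A_C:=\begin{cases}\{w\mid|\bar d_i|\le a_k+\varepsilon_k\ \ \forall i\in C\},&|C|\le k,\\ \mathbb M,&|C|>k.\end{cases} \tag{5}
$$
*If every $S_i$ contains a behavior with zero input, $\sigma$ may be dropped from the lower bound.*

*Proof.* Suppose that (5) has a witness for some partition. Let $u$ equal $\bar u$ on $Z$ and zero elsewhere. Each $C\in\mathcal Z$ has at most $k$ members, and one of them has $|\bar d_i|>a_k+\varepsilon_k$. Moreover,
$$
|\bar d_i-(Bu)_i|\le\sum_{j\notin Z}|B_{ij}\bar u_j|+\sum_{j\in C}|B_{ij}\bar u_j|\le\varepsilon_k. \tag{6}
$$
Hence $u\ne0$, and $k\,n_\tau(u)\ge k|\mathcal Z|\ge|u|_0$ for some $\tau>a_k$. This contradicts the definition of $a_k$.

For the lower bound, let $0\le\tau<a_{k-1}$ and
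$$\Phi(u):=(k-1)n_\tau(u)-|u|_0 .$$
This function takes finitely many values, vanishes at $0$, and is nonnegative at some nonzero point. It therefore has a nonzero maximizer $u$ on $[-1,1]^N$. The set $X:=\{i\mid|(Bu)_i|>\tau\}$ is nonempty. Put $Y:=\{j\notin X\mid u_j\ne0\}$.

For $Y'\subseteq Y$, let $X'$ consist of the agents in $X$ that have a neighbor in $Y'$. Setting $u$ to zero on $Y'$ leaves $Bu$ unchanged on $X\setminus X'$, so it raises $\Phi$ by at least $|Y'|-(k-1)|X'|$. Maximality gives $|Y'|\le(k-1)|X'|$. By Hall's marriage theorem, each $j\in Y$ can be assigned to an agent $i\in X$ with $j\in\mathcal N_i$, so that no $i$ receives more than $k-1$ agents.

Group each $i\in X$ with the agents assigned to it, and leave all others as singletons. The groups are connected, so this is a $k$-partition $P$. Let the agents in $X\cup Y$ apply the constant inputs $u_j$, and let every other agent follow a behavior in $S_j$. As in (6), $|\bar d_i|>\tau-\varepsilon_k$ for all $i\in X$. This behavior is a witness against any decomposition with exposure at most $\tau-\varepsilon_k$. Hence $e(P)\ge\tau-\varepsilon_k$, and we let $\tau\uparrow a_{k-1}$. If the other agents can use zero inputs, the first sum in (6) vanishes. ∎

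If $B$ is nonnegative, as in the tank network of [3], the all-ones input gives $a_k=1$. A substantial gain over (3) thus needs couplings of both signs.

The contracts (5) require $k$ to be fixed and $a_k$ to be known. The next construction needs only $\|B\|$. Its proof is the usual small-gain summation of energies.

**Theorem 2.** *The assumptions*
$$
\mathcal A_C:=\Big\{w\ \Big|\ \sum_{t=0}^{T-1}\sum_{i\in C}\big(|d_i[t]|-\sigma\big)_+^2\le4\|B\|^2|C|\,T\Big\} \tag{7}
$$
*are correct for every partition. For each $i\in C$, they imply*
$$\frac1T\sum_t|d_i[t]|\le\sigma+2\|B\|\sqrt{|C|}.$$

*Proof.* Suppose that $P$ has a witness, and let $v[t]$ equal $u[t]$ on $Z$ and zero elsewhere. Let $B_P$ be the block-diagonal part of $B$ with respect to $P$, so that $\|B-B_P\|\le2\|B\|$. By Assumption 1, $|d_i[t]|-\sigma\le|((B-B_P)v[t])_i|$. The sums in (7) over all $C\in\mathcal Z$ therefore total at most $4\|B\|^2|Z|T$. They cannot all exceed their bounds, a contradiction. The last claim follows from the Cauchy–Schwarz inequality. ∎

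**Corollary 1.** *Every coupling graph whose in-degrees and out-degrees all equal $\Delta\ge2$ carries a regular network for which (7) has exposure at most $\sigma+4\sqrt{|C|/\Delta}$ for every coalition $C$.*

*Proof.* Every $\Delta$-regular bipartite graph has a signed adjacency matrix of norm at most $2\sqrt{\Delta-1}$ [12]. Applied to the bipartite graph between rows and columns, this gives $\|B\|\le2/\sqrt\Delta$. ∎

## V. LIMITS ON THE EXPOSURE

Write $r:=\sqrt{k/\Delta}$. We first give a bound that needs no regularity and already applies to pairs of agents. Its proof flips one sign at a time, as does Bang's lemma (see [7]).

**Theorem 3.** *If $\beta\le1/100$ and $1\le k\le\Delta$, then $a_k\ge r/100$. Consequently, for every network (2) and $2\le k\le\Delta+1$,*
$$e_k\ge\frac1{100}\sqrt{\frac{k-1}{\Delta}}-\varepsilon_k .$$

*Proof.* Take independent variables $\xi_i\in\{0,\pm1\}$ and $\chi_j\in\{0,1\}$. Each of the values $\xi_i=\pm1$ has probability $1/(2k)$, and $\Pr(\chi_j=1)=1/8$. With $R:=4/r$, set
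$$v_j:=\sum_i\xi_i\operatorname{sgn}B_{ij},\qquad u_j:=\chi_j\operatorname{sat}(v_j/R).$$
Fix $i$, let $v_j'$ be $v_j$ without its $i$th term, and define
$$\omega:=\sum_j|B_{ij}|\,\chi_j\,\mathbf 1\{|v_j'|\le R-1\}.$$
The variance of $v_j'$ is at most $1/r^2$, and $R-1\ge3/r$. Chebyshev's inequality gives $\mathbb E\omega\ge\frac18\cdot\frac89=\frac19$. Also, $\mathbb E\omega^2\le\frac1{64}+\frac\beta8<0.017$. By the Paley–Zygmund inequality,
$$\Pr(\omega>1/25)\ge(1/9-1/25)^2/0.017>0.29 .$$

Changing $\xi_i$ from $-1$ to $1$ decreases no term of $(Bu)_i$ and raises the sum by at least $2\omega/R$. One of the two signs therefore gives $|(Bu)_i|\ge\omega/R$. Since $\omega$ does not depend on $\xi_i$,
$$k\,\mathbb E\,n_{r/100}(u)\ge0.145N>N/8\ge\mathbb E|u|_0 .$$
Some outcome has $k\,n_{r/100}(u)>|u|_0$, which proves the first claim. The second follows from (4), and is trivial when $\beta>1/100$. ∎

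We now determine the best constant. In the rest of this section, limits refer to a sequence of regular networks with
$$k\to\infty,\qquad k/\Delta\to0, \tag{8}$$
and $N$ is arbitrary. For a standard normal variable $g$, let
$$
c_*:=\max_{z\ge0}\frac{\mathbb E\big[|g|\,\mathbf 1\{|g|>z\}\big]}{\sqrt{\Pr(|g|>z)}}\approx0.90 .
$$
The maximum occurs at $z\approx0.61$. The same optimization gives the best three-level quantizer of a normal variable [13]. The proofs use only the definition and the evident bounds $1/2<c_*\le1$.

**Lemma 2.** *Let $u'$ be obtained from $u\in[-1,1]^N$ by keeping each entry independently with probability $q$ and setting it to zero otherwise. Then $\mathbb E|u'|_0=q|u|_0$ and, for $0<s<q\tau$,*
$$\mathbb E\,n_{q\tau-s}(u')\ge\Big(1-\frac1{\Delta s^2}\Big)n_\tau(u).$$

*Proof.* The variable $(Bu')_i$ has mean $q(Bu)_i$ and variance at most $\|b_i\|^2=1/\Delta$. Apply Chebyshev's inequality. ∎

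The next lemma shows that, apart from a few agents, a network with small $a_k$ has nearly uncorrelated columns.

**Lemma 3.** *Suppose that $a_k<r$ along the sequence. Then setting suitable $o(N)$ rows and $o(N)$ columns of $B$ to zero gives a matrix $B'$ such that, with $Q:=B'^\top B'$,*
$$\|B'\|=o(1),\qquad\|Q\|_F^2=o(r^2N/\Delta). \tag{9}$$

*Proof.* The hypothesis gives
$$k\,n_r(u)\le|u|_0\qquad\forall u\in[-1,1]^N. \tag{10}$$

*Step 1: bounding the norm.* For $\lambda\ge2r$, apply Lemma 2 with $\tau=\lambda$, $q=2r/\lambda$, and $s=r$. Since $\Delta s^2=k\ge2$, (10) yields
$$n_\lambda(u)\le\frac{4rN}{k\lambda}. \tag{11}$$
For a set $I$ of rows, let $\Lambda(I):=\max_{u\in[-1,1]^N}\sum_{i\in I}|(Bu)_i|$. Suppose that $\Lambda(I)=4\lambda N$ with $\lambda\ge2r$. We halve this value as follows. While the remaining rows have $\Lambda>2\lambda N$, take a maximizing $u$ and delete the batch of rows with $|(Bu)_i|>\lambda$. The other rows contribute at most $\lambda N$, so a signed sum $y$ of the batch has $\|y\|_1\ge y^\top u>\lambda N$.

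After $m$ batches with sums $y_1,\dots,y_m$, choose random signs. Khintchine's inequality and the Cauchy–Schwarz inequality, applied in each coordinate, give
$$
4\lambda N\ge\mathbb E\Big\|\sum_l\pm y_l\Big\|_1\ge\frac1{\sqrt{3m}}\sum_l\|y_l\|_1>\sqrt{m/3}\,\lambda N .
$$
Hence $m<48$, and by (11) at most $192rN/(k\lambda)$ rows are deleted.

Start from all rows and repeat this procedure until $\Lambda<8rN$. Each value of $\lambda$ is at most half the previous one and at least $2r$, so at most $192N/k$ rows are deleted in total.

Now fix $\delta>0$ and apply (F1) to the remaining matrix. Delete the rows with $p_i>1/(\delta N)$ and the columns with $q_j>1/(\delta N)$. There are at most $\delta N$ of each, and the resulting matrix satisfies
$$\|B'\|\le16r/\delta. \tag{12}$$

*Step 2: large singular values carry little weight.* Fix $\eta>0$. Let $\Pi$ be the orthogonal projection onto the right singular vectors of $B$ whose singular values exceed $\eta r$. Since $\|B\|_F^2=N/\Delta$, its rank is at most $N/(\eta^2k)$. We claim that
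$$\|B\Pi\|_F^2=\sum_i\|\Pi b_i\|^2=o(N/\Delta). \tag{13}$$
Otherwise, along a subsequence and for some fixed $\theta>0$, a set $X$ of at least $\theta N$ rows has $\|\Pi b_i\|\ge\theta/\sqrt\Delta$.

Let $\gamma$ be a standard normal vector, and set $v:=\nu\sqrt k\,\Pi\gamma$ and $u:=\operatorname{sat}(v)$ for a constant $\nu>0$. Let $m_i$ be the root mean square of $v$ over $\mathcal N_i$. Regularity gives $\sum_i\mathbb E m_i^2=\mathbb E\|v\|^2\le\nu^2N/\eta^2$. By Markov's inequality, $\nu$ can be fixed so that
$$\sum_{i\in X}\Pr(m_i\le\theta/4)\ge\theta N/2. \tag{14}$$

For $i\in X$, move $\gamma$ at unit speed in the direction $h:=\Pi b_i/\|\Pi b_i\|$ over the distance $L:=5/(\nu\theta)$. At any point, at most $\Delta m_i^2$ neighbors of $i$ are saturated. The derivative of the piecewise linear function $(Bu)_i$ is therefore
$$
\nu\sqrt k\sum_{j:|v_j|<1}B_{ij}h_j\ge\nu\sqrt k\Big(\|\Pi b_i\|-\frac{m_i}{\sqrt\Delta}\Big)\ge\nu r(\theta-m_i).
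$$
During the move, $m_i$ changes by at most $\nu rL=o(1)$. If $m_i\le\theta/4$ at the start, then $(Bu)_i$ rises by at least $\nu r\theta L/2>2r$. Its modulus then exceeds $r$ at one of the two ends.

Let $\pi_i$ be the probability that $|(Bu)_i|>r$ at the start. The density of $\gamma+Lh$ relative to $\gamma$ has second moment $\exp(L^2)$. By the Cauchy–Schwarz inequality, the corresponding probability at the end is at most $\exp(L^2/2)\sqrt{\pi_i}$. Since $\sum_i\pi_i\le N/k$ by (10), the left side of (14) is at most
$$N/k+\exp(L^2/2)\,N/\sqrt k=o(N).$$
This contradiction proves (13).

*Step 3: combining the estimates.* Deleting rows and columns increases no singular value, and $\|Q\|_F^2$ is the sum of the fourth powers of the singular values of $B'$. By (12) and (13),
$$\|Q\|_F^2\le\eta^2r^2N/\Delta+(16r/\delta)^2\,o(N/\Delta).$$
As $\eta$ is arbitrary, (9) holds for each fixed $\delta$. It therefore also holds when $\delta\to0$ slowly enough. ∎

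We now construct an input that excites a random set of agents almost equally. It is a smoothed form of the three-level Hebb rule for neural networks [14]. Lemma 3 is what lets us apply it to a matrix that is not random.

**Lemma 4.** $\liminf a_k/r\ge c_*$.

*Proof.* Otherwise, pass to a subsequence with $a_k<cr$ for a constant $c\in(0,c_*)$. Then
$$k\,n_{cr}(u)\le|u|_0\qquad\forall u\in[-1,1]^N, \tag{15}$$
and Lemma 3 provides $B'$ and $Q$.

Choose $z>0$ such that $\alpha:=\Pr(|g|>z)$ satisfies $\mathbb E[|g|\mathbf 1\{|g|>z\}]>c\sqrt\alpha$. Smoothing $\operatorname{sgn}(v)\mathbf 1\{|v|>z\}$ gives an odd function $f:\mathbb R\to[-1,1]$ that vanishes on $[-z,z]$, has bounded first and second derivatives, and satisfies
$$\mu:=\mathbb Ef'(g)=\mathbb E[gf(g)]>c\sqrt\alpha .$$
Fix $\alpha'>\alpha$ with $\mu>c\sqrt{\alpha'}$. Put $p:=\alpha'/k$ and $R:=\sqrt{p\Delta}=\sqrt{\alpha'}/r$, so that $R\to\infty$.

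Let the $\xi_i$ be independent, equal to each of $\pm1$ with probability $p/2$ and zero otherwise. Define the following functions of $\xi$:
$$v:=(\Delta/R)B'^\top\xi,\qquad u_j:=f(v_j),\qquad y:=B'u .$$
The input $u$ vanishes on deleted columns. Thus $y$ agrees with $Bu$ on the kept rows and is zero on the others. Let $\xi^{(l)}$ be $\xi$ with entry $l$ set to zero, and let $\mathbf 1_l$ be the $l$th unit vector. Once $p\le1/2$, every nonnegative function $\psi$ satisfies
$$\mathbb E\psi(\xi^{(l)})=\mathbb E[\psi(\xi)\mid\xi_l=0]\le2\,\mathbb E\psi(\xi). \tag{16}$$

*Step 1: the entries of $v$ are asymptotically normal.* Independently of $\xi$, choose $i$ uniformly from $\mathcal I$, and then $j,l$ independently and uniformly from $\mathcal N_i$. Each of $j,l$ is uniform on $\mathcal I$, and any given pair occurs with probability at most $1/(N\Delta)$.

The covariance matrix of $v$ is $\Delta Q$. Only $o(N)$ rows and columns were deleted, so $\Delta Q_{jj}\to1$ in probability. By (9),
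$$\mathbb E(\Delta Q_{jl})^2\le\Delta\|Q\|_F^2/N\to0 .$$
The summands of each entry of $v$ are bounded by $1/R$. By Lindeberg's theorem, $(v_j,v_l)$ converges in law to a pair of independent standard normal variables. Consequently,
$$\mathbb E|u|_0\le(\alpha+o(1))N. \tag{17}$$
Moreover, the average $\omega_i:=\Delta^{-1}\sum_{j\in\mathcal N_i}f'(v_j)$ has first and second moments tending to $\mu$ and $\mu^2$. Hence $\omega_i\to\mu$ in probability.

*Step 2: a typical agent is barely excited.* With $D:=\operatorname{diag}(f'(v_j))$, Taylor's theorem gives, for every agent $l$,
$$y(\xi\pm\mathbf 1_l)-y(\xi)=\pm(\Delta/R)B'DB'^\top\mathbf 1_l+B'\rho. \tag{18}$$
The remainder $\rho$ is supported on $\mathcal N_l$ and has entries $O(R^{-2})$. Also,
$$\|B'DB'^\top\|_F^2=\sum_{j,l}D_{jj}D_{ll}Q_{jl}^2=O(\|Q\|_F^2).$$
Since $f$ is odd, $\mathbb Ey=0$. Apply (F2) to each entry of $y$, comparing $y(\xi)$ with $y(\xi^{(l)})$. By (16), (18), and (9),
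$$
\begin{aligned}
\mathbb E\|y\|^2&\le p\sum_l\sum_\pm\mathbb E\|y(\xi\pm\mathbf 1_l)-y(\xi)\|^2\\
&=O\big(\Delta\|Q\|_F^2+N\|B'\|^2/R^2\big)=o(r^2N).
\end{aligned}
$$
For a uniformly chosen $i$, it follows that $y_i(\xi)/r\to0$ in probability.

*Step 3: the selected agents are excited.* We have $f'(v_j)=f'(0)=0$ on deleted columns. For a kept row $i$, entry $i$ of (18) with $l=i$ is therefore $\pm\omega_i/R+O(R^{-2})$. For a uniformly chosen $i$, Steps 1 and 2 now give
$$y_i(\xi\pm\mathbf 1_i)/r\to\pm\mu/\sqrt{\alpha'}\quad\text{in probability.}$$
The limit exceeds $c$ in modulus. By (16), the probability that $|y_i(\xi^{(i)}\pm\mathbf 1_i)|\le cr$ also tends to zero. Conditioning on $\xi_i=\pm1$, we obtain
$$k\,\mathbb E\,n_{cr}(u)\ge(1-o(1))kpN=(\alpha'-o(1))N .$$
Since $\alpha'>\alpha$, this contradicts (15) and (17). ∎

**Lemma 5.** *Let $N=\Delta+1$, and let the off-diagonal entries of $\Delta B$ be independent uniform signs. Then $a_k\le(c_*+o(1))r$ with probability tending to one.*

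*Proof.* Let $M$ be $\Delta B$ with further independent signs on the diagonal. For $\xi\in\{0,\pm1\}^N$ with $n:=|\xi|_0$ between $1$ and $\lceil N/k\rceil$, define
$$\Psi_\xi:=\max\{\xi^\top Mu\mid u\in[-1,1]^N,\ |u|_0\le kn\}.$$
If $u\ne0$ and $k\,n_\tau(u)\ge|u|_0$, select $n=\lceil|u|_0/k\rceil$ rows with $|(Bu)_i|>\tau$. Their signs give a vector $\xi$ with $\Delta n\tau<\Psi_\xi+n$. It thus suffices to prove that, simultaneously for all $\xi$,
$$\Psi_\xi\le(c_*+o(1))\,n\sqrt{kN}. \tag{19}$$

We first bound the mean. Put $\alpha:=kn/N$, so that $n\sqrt{kN}=N\sqrt{n\alpha}$. The quantity $\Psi_\xi/\sqrt n$ is the sum of the $\min\{kn,N\}$ largest values of $|g_j|$, where $g_j:=(\xi^\top M)_j/\sqrt n$.

If $\alpha\le1/48$, then Hölder's inequality and $\mathbb Eg_j^4\le3$ give
$$\mathbb E\Psi_\xi/\sqrt n\le(\alpha N)^{3/4}(3N)^{1/4}\le N\sqrt\alpha/2 .$$
If $\alpha>1/48$, then $n>N/(48k)\to\infty$. Choose $z\ge0$ with $\Pr(|g|>z)=\min\{\alpha,1\}$. Since the second moments are bounded, the central limit theorem holds uniformly over $1$-Lipschitz test functions. Therefore
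$$
\frac{\mathbb E\Psi_\xi}{N\sqrt n}\le z\alpha+\mathbb E(|g_1|-z)_+=\mathbb E\big[|g|\mathbf 1\{|g|>z\}\big]+o(1)\le(c_*+o(1))\sqrt\alpha .
$$
So (19) holds in the mean, uniformly in $\xi$.

The function $\Psi_\xi$ is convex and $n\sqrt k$-Lipschitz in $M$. By (F3), it exceeds its mean by more than $\eta n\sqrt{kN}$ with probability at most $\exp(-\eta^2N/8)$. As $k\to\infty$, there are only $\exp(o(N))$ vectors $\xi$. A union bound for each fixed $\eta>0$ proves (19). ∎

**Theorem 4.** *Consider regular networks that satisfy (8) and $\sigma=o(\sqrt{k/\Delta})$.*

*(i) For every such sequence, $e_k=(1+o(1))a_k$. The contracts (5), which are correct for every partition, thus have exposure at most $(1+o(1))e_k$ on all $k$-partitions.*

*(ii) For every such sequence,*
$$e_k\ge(c_*-o(1))\sqrt{k/\Delta}.$$

*(iii) For independent uniform coupling signs on the complete graph, $e_k=(c_*+o(1))\sqrt{k/\Delta}$ with probability tending to one.*

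*Proof.* Theorem 3 eventually gives $a_k\ge r/100$, so $\varepsilon_k\le\sigma+r^2=o(a_k)$. By (4), claim (i) follows once $a_{k-1}\ge(1-o(1))a_k$.

Fix $\theta\in(0,1/2)$, let $\tau:=(1-\theta)a_k$, and take $u\ne0$ with $k\,n_\tau(u)\ge|u|_0$. Apply Lemma 2 with $q=1-\theta$ and $s=\theta\tau$. Since $\Delta s^2\to\infty$, eventually
$$(k-1)\,\mathbb E\,n_{(1-2\theta)\tau}(u')\ge(1-o(1))|u|_0>\mathbb E|u'|_0 .$$
Hence $a_{k-1}\ge(1-2\theta)(1-\theta)a_k$. As $\theta$ is arbitrary, this proves (i). Claims (ii) and (iii) follow from (i) and Lemmas 4 and 5. ∎

## VI. EXAMPLES

We first relate exposure to the feasibility of an STL specification. In (2), take $A_i=F_i=H_i=1$ and $x_i[0]=0$, and let
$$\varphi_i:=G_{[0,T-1]}(|u_i|\le\sigma)\wedge G_{[0,T]}(|x_i|\le\ell T),$$
where $G$ means "always". Members of a coalition that obey the input bound can move $x_i[T]$ by at most $2\sigma T$. Hence no controller meets a contract whose exposure exceeds $\ell+2\sigma$, and feasibility on all $k$-partitions requires $\ell\ge e_k-2\sigma$. Conversely, the zero input meets the contract (7) whenever $\ell\ge\sigma+2\|B\|\sqrt{|C|}$.

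For instance, let $101B$ be the Paley conference matrix of order $102$, so that $\|B\|=1/\sqrt{101}$, and let $\sigma=0.05$. By (3), the contracts of [3] are infeasible on every $4$-partition if $\ell\le0.87$. The contracts (7) are feasible on all of them at $\ell=0.45$, for every horizon.

The second example shows that the square-root bound is the price of admitting other partitions than the singletons. Let $N=\Delta+1$ be even and $B_{ij}:=\operatorname{sgn}(j-i)/\Delta$. Rump [9, Theorem 3.1 and Lemma 5.6] proved that every $u\ne0$ has an index $i$ with $u_i\ne0$ and $|(Bu)_i|\le|u_i|/\Delta$.

For the partition into singletons, the assumptions $|\bar d_i|\le\sigma+1/\Delta$ are therefore correct. Indeed, by (6), a witness would give a nonzero $u\in[-1,1]^N$, supported on $Z$, with $|(Bu)_i|>1/\Delta$ throughout $Z$.

Now pair each $i\le N/2$ with $i+N/2$. When all inputs equal $1$, the two members receive the disturbances $(N-2i)/\Delta$ and $(2-2i)/\Delta$. One of these has modulus at least $(\Delta-1)/(2\Delta)$, and by Lemma 1 some pair must admit this behavior. Merging the agents into pairs thus raises the least exposure from at most $\sigma+1/\Delta$ to at least $1/2-1/(2\Delta)$.

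## VII. CONCLUSION

Joint assumptions remove the need for acyclicity and can be correct for every partition without extra conditions on the controllers. For regular networks with $1\ll k\ll\Delta$ and $\sigma=o(\sqrt{k/\Delta})$, they can reduce the time-averaged disturbance from nearly its worst-case value to $(c_*+o(1))\sqrt{k/\Delta}$. In the worst case over $k$-partitions, no choice of regular graph, coupling signs, or assumptions does better.

The lower bounds concern one contract per coalition, with the guarantees and the notion of correctness of [3]. They do not apply to rules that use induction over time or several contracts per coalition. The optimal constant for fixed $k$, and for couplings of unequal magnitude, remains open.
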